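\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,mathtools,amssymb,enumerate,algorithm,algorithmic}
\DeclareMathOperator{\err}{err}
\newcommand{\cee}{\mathcal{C}}
\newcommand{\dee}{\mathcal{D}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\st}{\colon\,}
\newcommand{\ceil}[1]{\lceil{#1}\rceil}
\newcommand{\floor}[1]{\lfloor{#1}\rfloor}
\newcommand{\caze}[2]{\smallskip\textbf{Case {#1}:} \textit{#2}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}[proposition]{Observation}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\title{Correlation Clustering and Biclustering with Nonconvex Local Objectives}
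\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study correlation clustering in which the objective is a function of the
number of errors at each vertex. Known algorithms for this problem require a
convex objective, since they bound the error at a vertex by its \emph{mean}
error in a fractional solution. We show that the mean can be replaced by any
quantile above the median. If a random clustering of a labeled complete graph
gives each vertex $v$ at most $\tau_v$ errors with probability at least
$1/2+\delta$, then a single clustering gives every $v$ at most
$O(\tau_v/\delta)$ errors. On complete bipartite graphs the threshold is $3/4$.
Both thresholds, and the dependence on $\delta$, are optimal. The proofs round
a linear program of polynomial size. They yield constant-factor approximations
for $\ell^p$ with $0<p<1$ and for every monotone symmetric quasi-norm, and a
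bicriteria approximation for arbitrary nondecreasing penalties at the vertices.
Although one clustering is known to approximate all monotone symmetric norms
at once, we prove that if the triangle inequality is relaxed by any fixed
factor, then $n^{\Theta(1/\log c)}$ clusterings are necessary and sufficient
for a large constant ratio $c$.
\end{abstract}

\section{Introduction}
In the correlation clustering model of Bansal, Blum, and Chawla~\cite{BBC},
each edge of a graph carries a label $+$ or $-$, and the task is to partition
the vertices into any number of clusters. An edge is an \emph{error} if it is
positive and cut by the partition, or negative and uncut. The classical
objective counts the errors. Puleo and Milenkovic~\cite{PM} proposed to record
the number of errors at each vertex in a vector $\err(\cee)$, and to minimize
$f(\err(\cee))$ for a monotone, homogeneous function $f$. They showed that on
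a complete graph, any fractional clustering can be rounded so that the error
at each vertex grows by a factor of at most about $48$. On a complete
bipartite graph they obtained a similar guarantee for one of the two sides.

The rounding factor was lowered to $7$ by Charikar, Gupta, and
Schwartz~\cite{CGS} and to $5$ by Kalhan, Makarychev, and Zhou~\cite{KMZ}.
For the minimax objective $f=\ell^\infty$, Heidrich, Irmai, and
Andres~\cite{HIA} gave a $4$-approximation, and Cao, Roche, and Su~\cite{CRS}
gave a $3$-approximation. Davies, Moseley, and Newman~\cite{DMN} found one
clustering that approximates $\ell^p$ for all $p\geq1$ at once. Cao, Li, and
Ye~\cite{CLY} extended this to all monotone symmetric norms, with ratio $63.3$.

All of these approximation algorithms concern convex $f$. Puleo and Milenkovic
point out that their rounding step also works for nonconvex $f$, provided that
a good fractional clustering has somehow been found. By the rounding theorem
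itself, however, finding one is as hard as the original problem, up to a
constant factor. We ask whether convexity is really needed.

Nonconvex objectives arise when it is better to give up on a few vertices than
to disturb many. For example, minimizing $\sum_v\err(\cee)_v^p$ with $0<p<1$
favors clusterings whose errors are concentrated on a few objects, as one would
want if a few records were corrupted. Comparison with $\ell^1$ gives only the
ratio $O(n^{1/p-1})$ for $\ell^p$ in this range. Another example is
\emph{minimax clustering with exceptions}, where we minimize the largest error
after disregarding the $r$ worst vertices. This models a guarantee of service
to, say, $99\%$ of the users of a system.

Our answer rests on a structural property of error vectors. The theorem
of~\cite{PM} implies that the coordinatewise mean of several error vectors is
achieved, up to a constant factor, by a single clustering. We prove the same
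for quantiles. In the simplest case, \emph{for any three clusterings of a
labeled complete graph, there is a clustering whose error at each vertex is at
most $6$ times the median of the three errors at that vertex.} More generally,
suppose that a random clustering gives each vertex $v$ at most $\tau_v$ errors
with probability at least $q$. We ask for the least $c$ that guarantees a
clustering with at most $\ceil{c\tau_v}$ errors at every $v$, and we obtain the
following bounds.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
graph class & range & lower bound & upper bound\\ \hline
complete & $\frac12<q\leq\frac23$ & $\frac{q}{2q-1}$ & $\frac{q}{2q-1}+4$\\
complete bipartite, both sides & $\frac34<q\leq1$ & $\frac{3q-2}{4q-3}$ &
$\frac{2q}{4q-3}+7$
\end{tabular}
\end{center}
No finite $c$ works at $q=1/2$ and $q=3/4$, respectively. On arbitrary graphs,
no finite $c$ works for any $q<1$.

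The proofs examine only four vertices at a time, so they apply to a linear
programming relaxation. Since quantiles commute with increasing functions, the
rounding is insensitive to the shape of the objective. On complete graphs we
obtain the following polynomial-time algorithms; each has a bipartite analogue.
\begin{itemize}
\item For $\ell^p$ with $0<p<1$, we obtain the ratio $12\cdot2^{1/p}/p$. As
$p\to0$, the base $2$ is optimal under the Unique Games Conjecture.
\item For minimax clustering with $r$ exceptions, we obtain the ratio $k+5$
using $(2+1/k)r$ exceptions, for any integer $k\geq1$. The factor $2$ is again
optimal. The same tradeoff holds for sums of arbitrary nondecreasing penalties.
\item For every monotone symmetric quasi-norm with
$f(y+z)\leq\kappa(f(y)+f(z))$, we obtain the ratio $48\kappa^2$.
\end{itemize}
The last algorithm chooses from a polynomial-size list of clusterings that does
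not depend on $f$. For $\kappa=1$, a list of size one suffices by~\cite{CLY}.
We show that polynomial size is necessary for every $\kappa>1$.

Outliers were introduced into correlation clustering by Devvrit, Krishnaswamy,
and Rajaraman~\cite{DKR}, who gave a bicriteria algorithm for deleting $r$
vertices so as to minimize the number of errors among the rest. Ji, Li, Liang,
and Zhang~\cite{JLLZ} combined robust clustering with the minimax objective.
Deleting a vertex removes its errors at both endpoints. Our exceptional
vertices remain in the graph, and their edges still count against their
neighbors.

Several of our tools come from earlier work. Observation~\ref{obs}, and the
idea of grouping vertices of high degree by their neighborhoods, are
from~\cite{HIA,CRS}, where one clustering meets a common tolerance at all
vertices. In our setting the tolerances vary, and no clustering is assumed to
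meet them all. Our relaxation is in the style of Sherali and Adams~\cite{SA},
whose hierarchy was applied to the classical objective in~\cite{CLN}. Passing
from an expectation to a quantile is the filtering idea of Lin and
Vitter~\cite{LV}. The enumeration of sorted vectors on a geometric grid follows
Chakrabarty and Swamy~\cite{CS} and Gupta, Moondra, and Singh~\cite{GMS}, who
study such lists for norms under the name \emph{portfolios}.

Section~\ref{sec:formal} defines the relaxation. Sections~\ref{sec:cc}
and~\ref{sec:bc} give the rounding algorithms for complete and complete
bipartite graphs, and Section~\ref{sec:apps} derives the approximation
algorithms. The lower bounds are in the appendices: Appendix~\ref{apx:sharp}
treats the thresholds, Appendix~\ref{apx:list} the size of the list, and
Appendix~\ref{apx:hard} computational hardness.

\section{Framework and Lifted Clusterings}\label{sec:formal}
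Throughout, $G$ is a labeled complete or complete bipartite graph on $n$
vertices. For a clustering $\cee$, let $\err(\cee)_v$ be the number of errors
incident to $v$. We write $y^\downarrow$ for the nonincreasing rearrangement of
a vector $y$. The following problem and assumption are those of~\cite{PM}.
\begin{quote}
\textbf{$f$-Correlation Clustering}\\
Given $G$, find a clustering $\cee$ for which $f(\err(\cee))$ is smallest.
\end{quote}
\begin{assumption}\label{fgood}
The function $f:\reals^n_{\geq0}\to\reals_{\geq0}$ is nondecreasing in each
coordinate, and $f(cy)\leq cf(y)$ whenever $c\geq0$.
\end{assumption}
We call such an $f$ a \emph{symmetric $\kappa$-quasi-norm} if it is invariant
under permutations of the coordinates and $f(y+z)\leq\kappa(f(y)+f(z))$ for all
$y,z$. For instance, $\ell^p$ with $p<1$ has $\kappa=2^{1/p-1}$.

It is convenient to have one notation for both graph classes. If $G$ is
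complete, let $N_v=N^+(v)\cup\{v\}$, let $\cee[v]$ be the cluster of $v$, and
call any two vertices \emph{peers}. If $G$ is bipartite, let $N_v=N^+(v)$, let
$\cee[v]$ be the part of the cluster of $v$ on the side opposite to $v$, and
call two vertices peers if they are on the same side. In both cases,
\[ \err(\cee)_v=|N_v\sd\cee[v]|. \]
Two vertices are \emph{together} if they share a cluster, and \emph{apart}
otherwise. For peers $v,w$, the sets $\cee[v]$ and $\cee[w]$ are equal in the
first case and disjoint in the second. This gives the following fact.

\begin{observation}[cf.~\cite{HIA}]\label{obs}
Let $T=\err(\cee)$, and let $v,w$ be peers. Then
\begin{equation}\label{eq:pair}
|N_v\sd N_w|\leq T_v+T_w\ \text{ if $v,w$ are together,}\qquad
|N_v\cap N_w|\leq T_v+T_w\ \text{ if $v,w$ are apart.}
\end{equation}
\end{observation}

Our relaxation records a distribution for the error at each vertex.

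\begin{definition}\label{def:lift}
A \emph{configuration} on $S\subseteq V(G)$ is a partition of $S$, along with
integers $T_v\in\{0,\dots,n-1\}$ for $v\in S$, such that all peers in $S$
satisfy~\eqref{eq:pair}. A \emph{lifted clustering} $\mu$ consists of a
probability distribution $\mu_S$ on the configurations on $S$, for each $S$
with $|S|\leq4$, such that:
\begin{enumerate}[(1)]
\item for $S'\subseteq S$, restricting a sample of $\mu_S$ to $S'$ gives the
distribution $\mu_{S'}$; and
\item for every vertex $v$ and integer $t$,
\[ \sum_{w\st vw\in E(G)}\Pr[T_v=t\text{ and $vw$ is an error}]=t\Pr[T_v=t]. \]
\end{enumerate}
\end{definition}

By the first condition, any event involving at most four vertices has a
well-defined probability. Each probabilistic argument below takes place within
one such set of vertices. The lifted clusterings form a polytope with $O(n^8)$
variables and constraints. Every random clustering $\dee$, and in particular
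every fixed clustering, induces a lifted clustering with $T=\err(\dee)$.

\begin{definition}
A vector $\tau$ of nonnegative integers is a \emph{$q$-quantile bound} for
$\mu$ if $\Pr[T_v\leq\tau_v]\geq q$ for every $v$. We say that $v$ is
\emph{good} in a configuration if $T_v\leq\tau_v$. For an edge $vw$, we put
\[ a_{vw}=\Pr[vw\text{ is an error}\mid v\text{ is good}]. \]
\end{definition}
In general $a_{vw}\neq a_{wv}$. Summing the second condition of
Definition~\ref{def:lift} over $t\leq\tau_v$ gives
\begin{equation}\label{eq:budget}
\sum_w a_{vw}\leq\tau_v.
\end{equation}

Both rounding algorithms start in the same way. Fix a $q$-quantile bound $\tau$
with $q>1/2$ and a parameter $M\geq1$, and let $K=M+4$. Call $v$ \emph{heavy}
if $|N_v|>K\tau_v$, and \emph{light} otherwise. For peers $v,w$, write
$v\sim w$ if $|N_v\sd N_w|\leq\tau_v+\tau_w$. By~\eqref{eq:pair}, peers that
are good and together in some configuration satisfy $v\sim w$.

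\begin{lemma}\label{lem:groups}
In any configuration in which two heavy peers $v,w$ are good, they are together
if and only if $v\sim w$. Moreover, $\sim$ is an equivalence relation on the
heavy vertices.
\end{lemma}
\begin{proof}
We have just noted one direction of the first claim. If $v\sim w$, then
\[ 2|N_v\cap N_w|=|N_v|+|N_w|-|N_v\sd N_w|>4(\tau_v+\tau_w), \]
so by~\eqref{eq:pair} they cannot be good and apart.

For transitivity, suppose that $u,v,w$ are heavy with $u\sim v\sim w$ and
$u\not\sim w$. Put $s=\tau_u+\tau_w$. Since $q>1/2$, some configuration has
both $u$ and $w$ good. They are apart in it, so $|N_u\cap N_w|\leq s$. Also
$D=|N_u\sd N_v|+|N_v\sd N_w|$ is at most $s+2\tau_v$. Hence
\begin{align*}
5s&<|N_u|+|N_w|\leq2|N_u\cap N_w|+D\leq3s+2\tau_v,\\
5\tau_v&<|N_v|\leq|N_u\cap N_w|+D\leq2s+2\tau_v.
\end{align*}
These say that $s<\tau_v$ and $3\tau_v<2s$, a contradiction.
\end{proof}

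We call the equivalence classes \emph{groups}. In each group we choose a vertex
$u$ minimizing $\tau_u$ as its \emph{pivot}. The next lemma transfers an error
bound from a pivot to other vertices of its cluster.

\begin{lemma}\label{lem:transfer}
Let $u$ be a pivot with $\err(\cee)_u\leq\ceil{M\tau_u}$. Let $v\sim u$ be a
peer in the same cluster of $\cee$. Then $\err(\cee)_v\leq\ceil{K\tau_v}$.
\end{lemma}
\begin{proof}
If $v$ is heavy, then it is in the group of $u$, so $\tau_u\leq\tau_v$. If $v$
is light, then
\[ K\tau_u<|N_u|\leq|N_v|+\tau_u+\tau_v\leq(K+1)\tau_v+\tau_u. \]
Either way, $\tau_u\leq\frac{K+1}{K-1}\tau_v$. Since $\cee[v]=\cee[u]$ and
$(K-3)(K+1)\leq(K-1)^2$, we have
\[ \err(\cee)_v\leq\err(\cee)_u+|N_u\sd N_v|
\leq\ceil{(K-3)\tau_u+\tau_v}\leq\ceil{K\tau_v}.\qedhere \]
\end{proof}

Finally, for a pivot $u$ and a vertex $x\in N^+(u)$, let $W_{ux}$ be the event
that $u$ is good and together with $x$. Then
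\begin{equation}\label{eq:win}
\Pr[W_{ux}]\geq q(1-a_{ux}).
\end{equation}
By Lemma~\ref{lem:groups}, the events $W_{ux}$ and $W_{u'x}$ are disjoint for
distinct pivots $u,u'$.

\section{Quantile Rounding for Complete Graphs}\label{sec:cc}
Each group will be the core of one cluster. A light vertex can afford to be a
singleton, but several pivots may need it in their clusters.
Algorithm~\ref{alg:cc} settles this competition using the numbers $a_{ux}$.

\begin{algorithm}[ht]
\caption{Round a lifted clustering of a complete graph, given a $q$-quantile
bound with $1/2<q\leq2/3$.}
\label{alg:cc}
\begin{algorithmic}
\STATE Let $M=q/(2q-1)$, and form the groups and their pivots.
\STATE For each pivot $u$ and light $x\in N_u$, let
$s_{ux}=\max\{0,\,1-Ma_{ux}\}$. Let $s_{ux}=0$ for all other pairs.
\STATE Assign each light $x$ to at most one pivot $u$ with $s_{ux}>0$, so that
each pivot $u$ receives at least $\floor{\sum_xs_{ux}}$ vertices.
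\STATE Output each group, with the vertices assigned to its pivot, as a cluster.
\STATE Make every unassigned light vertex a singleton.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cc}
Let $G$ be a labeled complete graph, let $1/2<q\leq2/3$, and let $\tau$ be a
$q$-quantile bound for a lifted clustering of $G$. In polynomial time,
Algorithm~\ref{alg:cc} produces a clustering $\cee$ such that
\[ \err(\cee)_v\leq\left\lceil\Big(\frac{q}{2q-1}+4\Big)\tau_v\right\rceil
\quad\text{for all }v\in V(G). \]
\end{theorem}
\begin{proof}
We first show that the assignment exists. If $s_{ux}>0$, then $a_{ux}<1/M$, so
\eqref{eq:win} gives
\begin{equation}\label{eq:share}
\Pr[W_{ux}]>q(1-1/M)=1-q\geq1/3.
\end{equation}
Three such events for the same $x$ would be pairwise disjoint events on four
vertices, which is impossible. Thus at most two pivots have $s_{ux}>0$. If
$u,u'$ are two of them, then disjointness gives $q(2-a_{ux}-a_{u'x})\leq1$.
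This says that $a_{ux}+a_{u'x}\geq1/M$, and so $s_{ux}+s_{u'x}\leq1$.

Therefore $\sum_us_{ux}\leq1$ for every $x$, and $s$ is a fractional solution
of the assignment problem in the algorithm. By the integrality of network
flows, an integral solution exists and can be found in polynomial time. We now
bound the errors.

\caze{1}{The vertex is a pivot $u$.} Suppose that $uw$ is an error of $\cee$
and $w$ is heavy. By Lemma~\ref{lem:groups}, every configuration in which $u$
and $w$ are good treats this pair as $\cee$ does. Hence
\[ a_{uw}\geq\Pr[w\text{ is good}\mid u\text{ is good}]
\geq1-\frac{1-q}{q}=\frac1M. \]
The number $e$ of such errors is thus at most $M\sum_{w\text{ heavy}}a_{uw}$.

Every light vertex in the cluster of $u$ lies in $N_u$. So the remaining errors
at $u$ go to the light vertices of $N_u$ that were not assigned to $u$. Their
number is at most $\ceil{\sum_x(1-s_{ux})}\leq\ceil{M\sum_xa_{ux}}$, where $x$
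ranges over the light vertices of $N_u$. Since $e$ is an integer,
\eqref{eq:budget} yields
\[ \err(\cee)_u\leq\Big\lceil e+M\sum_xa_{ux}\Big\rceil\leq\ceil{M\tau_u}. \]

\caze{2}{The vertex is heavy and is not a pivot.} Apply
Lemma~\ref{lem:transfer}.

\caze{3}{The vertex is a light vertex $x$.} If $x$ is a singleton, it has at
most $|N_x|\leq K\tau_x$ errors. Otherwise it is assigned to a pivot $u$ with
$s_{ux}>0$. By~\eqref{eq:share}, some configuration in $W_{ux}$ has $x$ good.
Hence $x\sim u$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

The statement about medians in the introduction is the case $q=2/3$, applied to
the uniform distribution on three clusterings.

\section{Quantile Rounding for Two-Sided Biclustering}\label{sec:bc}
Now let $G$ be complete bipartite, with sides $V_1$ and $V_2$. If a guarantee
is wanted only on $V_1$, as in~\cite{PM}, then the threshold $1/2$ still
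suffices. We form groups in $V_1$ alone, make the light vertices of $V_1$
singletons, and distribute all of $V_2$ by the assignment step of
Algorithm~\ref{alg:cc}. The argument for that step, the second paragraph of
Case~1, and Case~2 then give the bound of Theorem~\ref{thm:cc} on $V_1$.

To protect both sides, we must also decide which groups in $V_1$ to merge with
which groups in $V_2$. Checking two such decisions against each other takes
four good vertices, and the threshold rises to $3/4$.

\begin{algorithm}[ht]
\caption{Round a lifted clustering of a complete bipartite graph, given a
$q$-quantile bound with $q>3/4$.}
\label{alg:bc}
\begin{algorithmic}
\STATE Let $M=2q/(4q-3)$, and form the groups and their pivots on both sides.
\STATE Say that a pivot $u$ \emph{claims} $x\in N_u$ if $a_{ux}<1/M$.
\STATE Say that two groups are \emph{linked} if the pivot of one claims a member
of the other.
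\STATE Start a cluster from each linked pair of groups, and from each group
with no link.
\STATE Add each claimed light vertex to the cluster of the pivot that claims it.
\STATE Make every unclaimed light vertex a singleton.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bc}
Let $G$ be a labeled complete bipartite graph, let $3/4<q\leq1$, and let $\tau$
be a $q$-quantile bound for a lifted clustering of $G$. In polynomial time,
Algorithm~\ref{alg:bc} produces a clustering $\cee$ such that
\[ \err(\cee)_v\leq\left\lceil\Big(\frac{2q}{4q-3}+7\Big)\tau_v\right\rceil
\quad\text{for all }v\in V_1\cup V_2. \]
\end{theorem}
\begin{proof}
Note that $M\geq2$. If $u$ claims $x$, then by~\eqref{eq:win},
\begin{equation}\label{eq:claim}
\Pr[W_{ux}]>q(1-1/M)=\tfrac32-q\geq\tfrac12.
\end{equation}
In particular, no vertex is claimed by two pivots. Say that the claim is
\emph{realized} in a configuration if $u$ and $x$ are good and together.
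By~\eqref{eq:claim}, each claim is realized with probability greater than
$(\frac32-q)-(1-q)=\frac12$. Two claims involve at most four vertices, so any
two claims are realized in a common configuration.

Suppose that a group $X$ is linked to groups $Y$ and $Y'$. Take a configuration
realizing a claim for each link. The ends of these claims in $X$ are good, so
they are together by Lemma~\ref{lem:groups}. The ends in $Y$ and $Y'$ are then
good and together, so $Y=Y'$. Thus the links form a matching, and the output is
a partition.

\caze{1}{The vertex is the pivot $u$ of a group $X$.} We show that
$a_{uw}\geq1/M$ for every error $uw$ of $\cee$, so that
$\err(\cee)_u\leq M\tau_u$ by~\eqref{eq:budget}. This holds for positive errors,
because every vertex claimed by $u$ is in the cluster of $u$.

Let $uw$ be a negative error. The light vertices of $\cee[u]$ are claimed by
$u$, so they lie in $N_u$. Hence $w$ belongs to a group $Y$ linked to $X$. Fix
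a claim giving this link. Whenever it is realized and $u,w$ are good,
Lemma~\ref{lem:groups} puts $u$ and $w$ together. These events involve at most
four vertices, so
\[ a_{uw}\geq1-\frac{\frac12+(1-q)}{q}=\frac1M. \]

\caze{2}{The vertex is heavy and is not a pivot, or is an unclaimed light
vertex.} Use Lemma~\ref{lem:transfer} in the first case, and the bound
$|N_v|\leq K\tau_v$ in the second.

\caze{3}{The vertex is a light $x$ claimed by $u$, and the group $X$ of $u$ has
no link.} Here $\cee[x]=X$. Let $y\in X\setminus N_x$. The edge $xy$ is an error
whenever $W_{ux}$ occurs and $y$ is good. By~\eqref{eq:claim}, this fails with
probability less than $1/2$, so $a_{xy}\geq1-1/(2q)\geq1/3$.
Now~\eqref{eq:budget} gives $|X\setminus N_x|\leq3\tau_x$, and
\[ \err(\cee)_x\leq|N_x|+3\tau_x\leq(M+7)\tau_x. \]

\caze{4}{The vertex is a light $x$ claimed by $u$, and the group $X$ of $u$ is
linked to a group $Y$ with pivot $u'$.} The vertices $x$ and $u'$ are peers in
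the same cluster. By Lemma~\ref{lem:transfer}, it suffices to find a
configuration in which they are good and together.

If $u'$ claims some $b\in X$, take a configuration realizing both this claim and
the claim of $u$ on $x$. In it, $u$ and $b$ are together, and hence so are $x$
and $u'$. Otherwise, $u$ claims some $b\in Y$. Then
\[ \Pr[W_{ux}\cap W_{ub}]\geq\Pr[u\text{ is good}]\,(1-a_{ux}-a_{ub})
>q(1-2/M)=3(1-q). \]
So some configuration on $\{u,x,b,u'\}$ lies in this event and has $x,b,u'$ all
good. In it, $u'$ is together with $b$, and therefore with $u$ and $x$.
\end{proof}

\section{Approximation Algorithms for Nonconvex Objectives}\label{sec:apps}
Fix an integer $k\geq1$, and put
\[ (\alpha,\beta)=\begin{cases}
(k+5,\ 2+1/k)&\text{if $G$ is complete,}\\
(6k+9,\ 4+1/k)&\text{if $G$ is complete bipartite.}
\end{cases} \]
A \emph{penalty} is any nondecreasing function
$\varphi:\reals_{\geq0}\to\reals_{\geq0}$. As an input, it is given by its
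values on $\{0,\dots,n-1\}$.

\begin{lemma}\label{lem:filter}
Given a lifted clustering, we can find in polynomial time a clustering $\cee$
with the following properties at every vertex $v$.
\begin{enumerate}[(1)]
\item If $\err(\cee)_v>\alpha t$, then $\Pr[T_v>t]>1/\beta$.
\item For every penalty $\varphi$, we have
$\varphi(\err(\cee)_v/\alpha)\leq\beta\,\E[\varphi(T_v)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=1-1/\beta$, and let $\tau_v$ be the least integer with
$\Pr[T_v\leq\tau_v]\geq q$. By minimality, $\Pr[T_v\geq\tau_v]>1/\beta$. We have
$M=k+1$ in Theorem~\ref{thm:cc} and $M=6k+2$ in Theorem~\ref{thm:bc}, so
rounding gives $\err(\cee)_v\leq\alpha\tau_v$. Both properties follow.
\end{proof}

\begin{theorem}\label{thm:sum}
Given a penalty $\varphi_v$ for each vertex, we can find in polynomial time a
clustering $\cee$ such that
\[ \sum_v\varphi_v\big(\err(\cee)_v/\alpha\big)
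\leq\beta\min_{\dee}\sum_v\varphi_v\big(\err(\dee)_v\big). \]
\end{theorem}
\begin{proof}
Minimize the linear function $\sum_v\E[\varphi_v(T_v)]$ over the lifted
clusterings. Every clustering $\dee$ induces a feasible solution. Now apply
Lemma~\ref{lem:filter}.
\end{proof}

Since Lemma~\ref{lem:filter} holds at each vertex separately, the method also
applies to any monotone convex function of the penalties, with a convex program
in place of the linear one.

\begin{corollary}\label{cor:lp}
For fixed $0<p<1$, $\ell^p$-Correlation Clustering can be approximated in
polynomial time within $12\cdot2^{1/p}/p$ on complete graphs, and within
$27\cdot4^{1/p}/p$ on complete bipartite graphs.
\end{corollary}
\begin{proof}
The penalty $t^p$ gives the ratio $\alpha\beta^{1/p}$. For $k=\ceil{1/p}$, this
is at most $(7/p)e^{1/2}2^{1/p}$ and $(21/p)e^{1/4}4^{1/p}$, respectively. The
strict inequalities $7e^{1/2}<12$ and $21e^{1/4}<27$ leave room to replace the
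values $t^p$ by rational approximations.
\end{proof}

\begin{corollary}\label{cor:out}
Given $r$, let $t^*$ be the least integer $t\geq0$ such that some clustering has
at most $r$ vertices with more than $t$ errors. In polynomial time we can find a
clustering in which at most $\beta r$ vertices have more than $\alpha t^*$
errors.
\end{corollary}
\begin{proof}
Find the least integer $t\geq0$ for which some lifted clustering has
$\sum_v\Pr[T_v>t]\leq r$. Then $t\leq t^*$, and Lemma~\ref{lem:filter} applies.
\end{proof}

We next control all thresholds $t$ at once. Write
$n_\cee(t)=|\{v\st\err(\cee)_v>t\}|$.

\begin{theorem}\label{thm:list}
Fix rational $\lambda,\rho>1$. In polynomial time we can compute a list of at
most $32n^{1/\log_2\lambda+1/\log_2\rho}$ clusterings such that, for every
clustering $\dee$, some $\cee$ in the list satisfies
\begin{equation}\label{eq:dom}
n_\cee(\alpha\lambda t)\leq\beta\rho\,n_\dee(t)\quad\text{for all }t\geq0.
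\end{equation}
\end{theorem}
\begin{proof}
Let $A=\ceil{\log_\lambda n}$ and $B=\ceil{\log_\rho n}$. There are at most
$2^{A+B+3}$ nonincreasing maps
\[ g:\{0,1,\lambda,\dots,\lambda^A\}\to\{0,1,\rho,\dots,\rho^B\}. \]
For each one, test whether some lifted clustering has
$\sum_v\Pr[T_v>\theta]\leq g(\theta)$ for all $\theta$ in the domain. If so,
round it by Lemma~\ref{lem:filter} and add the result $\cee$ to the list. This
clustering satisfies $n_\cee(\alpha\theta)\leq\beta g(\theta)$ for all such
$\theta$.

Given $\dee$, let $g(\theta)$ be the least permitted value that is at least
$n_\dee(\theta)$. Then $g(\theta)\leq\rho\,n_\dee(\theta)$, and $\dee$ shows
that the test for $g$ succeeds. Let $\cee$ be the resulting clustering. Errors
are integers less than $n$, so it suffices to check~\eqref{eq:dom} for integers
$0\leq t<n$. Choosing $\theta$ in the domain with $t\leq\theta\leq\lambda t$,
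we get
\[ n_\cee(\alpha\lambda t)\leq n_\cee(\alpha\theta)
\leq\beta\rho\,n_\dee(\theta)\leq\beta\rho\,n_\dee(t).\qedhere \]
\end{proof}

\begin{corollary}\label{cor:quasi}
Let $f$ be a symmetric $\kappa$-quasi-norm, given by an evaluation oracle. Then
$f$-Correlation Clustering can be approximated in polynomial time within
$48\kappa^2$ on complete graphs, and within $240\kappa^3$ on complete bipartite
graphs.
\end{corollary}
\begin{proof}
Suppose that~\eqref{eq:dom} holds and $\beta\rho\leq2^j$ for an integer $j$. Put
$y=\err(\dee)^\downarrow$ and $z=\err(\cee)^\downarrow$. For
$t=y_{\ceil{i/2^j}}$ we have $n_\dee(t)<i/2^j$, so $n_\cee(\alpha\lambda t)<i$.
Thus $z_i\leq\alpha\lambda\,y_{\ceil{i/2^j}}$ for all $i$.

For any nonnegative vector $w$, the vector $(w_{\ceil{i/2}})_{i\leq n}$ is the
sum of its restrictions to the odd and to the even positions. Each restriction
is coordinatewise at most a permutation of $w$, so the sum has $f$-value at
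most $2\kappa f(w)$. Applying this $j$ times gives
\begin{equation}\label{eq:ratio}
f(z)\leq\alpha\lambda(2\kappa)^jf(y).
\end{equation}
Take $k=1$ and $\lambda=2$. Use $(\rho,j)=(4/3,2)$ for complete graphs and
$(\rho,j)=(8/5,3)$ for bipartite graphs, and return the best clustering in the
list.
\end{proof}

On complete graphs we may instead take $k=1$, $\lambda=\rho=2^i$, and $j=i+2$
in~\eqref{eq:ratio}. This gives the ratio $24\kappa^2(4\kappa)^i$ from a list of
size $32n^{2/i}$. So for fixed $\kappa$ and any fixed $c\geq96\kappa^3$, a list
of $n^{O(1/\log c)}$ clusterings contains a $c$-approximation for every
symmetric $\kappa$-quasi-norm. Theorem~\ref{thm:listlb} gives a matching lower
bound whenever $\kappa>1$.

\begin{thebibliography}{99}
\small
\bibitem{AKS} P.~Austrin, S.~Khot, and M.~Safra, \emph{Inapproximability of
vertex cover and independent set in bounded degree graphs}, Theory of Computing
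\textbf{7} (2011).
\bibitem{BBC} N.~Bansal, A.~Blum, and S.~Chawla, \emph{Correlation clustering},
Machine Learning \textbf{56} (2004).
\bibitem{CLY} N.~Cao, S.~Li, and J.~Ye, \emph{Simultaneously approximating all
norms for massively parallel correlation clustering}, arXiv:2410.09321.
\bibitem{CRS} N.~Cao, S.~Roche, and H.-H.~Su, \emph{Min-max correlation
clustering via neighborhood similarity}, arXiv:2502.12519.
\bibitem{CS} D.~Chakrabarty and C.~Swamy, \emph{Approximation algorithms for
minimum norm and ordered optimization problems}, STOC 2019.
\bibitem{CGS} M.~Charikar, N.~Gupta, and R.~Schwartz, \emph{Local guarantees in
graph cuts and clustering}, IPCO 2017.
\bibitem{CLN} V.~Cohen-Addad, E.~Lee, and A.~Newman, \emph{Correlation
clustering with Sherali--Adams}, FOCS 2022.
\bibitem{DMN} S.~Davies, B.~Moseley, and H.~Newman, \emph{Simultaneously
approximating all $\ell_p$-norms in correlation clustering}, arXiv:2308.01534.
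\bibitem{DKR} Devvrit, R.~Krishnaswamy, and N.~Rajaraman, \emph{Robust
correlation clustering}, APPROX 2019.
\bibitem{GMS} S.~Gupta, J.~Moondra, and M.~Singh, \emph{Balancing notions of
equity: trade-offs between fair portfolio sizes and achievable guarantees},
arXiv:2311.03230.
\bibitem{HIA} H.~Heidrich, J.~Irmai, and B.~Andres, \emph{A 4-approximation
algorithm for min max correlation clustering}, arXiv:2310.09196.
\bibitem{JLLZ} S.~Ji, M.~Li, M.~Liang, and Z.~Zhang, \emph{Approximation
algorithm for min-max correlation clustering problem with outliers}, COCOA 2021.
\bibitem{KMZ} S.~Kalhan, K.~Makarychev, and T.~Zhou, \emph{Correlation
clustering with local objectives}, NeurIPS 2019.
\bibitem{KR} S.~Khot and O.~Regev, \emph{Vertex cover might be hard to
approximate to within $2-\epsilon$}, J. Comput. System Sci. \textbf{74} (2008).
\bibitem{LV} J.-H.~Lin and J.~S.~Vitter, \emph{$\epsilon$-approximations with
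minimum packing constraint violation}, STOC 1992.
\bibitem{OAI} OpenAI, \emph{The factor-two hardness threshold for vertex cover},
preprint, github.com/openai/math, 2026.
\bibitem{PM} G.~J.~Puleo and O.~Milenkovic, \emph{Correlation clustering and
biclustering with locally bounded errors}, ICML 2016; arXiv:1506.08189.
\bibitem{SA} H.~D.~Sherali and W.~P.~Adams, \emph{A hierarchy of relaxations
between the continuous and convex hull representations for zero-one programming
problems}, SIAM J. Discrete Math. \textbf{3} (1990).
\end{thebibliography}

\appendix
\section{Sharpness of the Thresholds}\label{apx:sharp}
Some restriction on the graph is necessary. Consider an $n$-cycle with exactly
one negative edge. Every clustering has an error, but any chosen edge can be
made the only error. Choosing that edge uniformly at random makes $\tau=0$ a
$(1-2/n)$-quantile bound.

We now prove the lower bounds stated in the introduction. They use actual
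random clusterings, so a stronger relaxation would not avoid them. In all
remaining constructions, edges not declared positive are negative.

\begin{proposition}\label{prop:sharp}
In each of the following cases, there are a labeled graph $G$ of the stated
kind and a random clustering of $G$ with a $q$-quantile bound $\tau$, such that
no clustering satisfies $\err(\cee)\leq c\tau$ coordinatewise:
\begin{enumerate}[(1)]
\item $G$ is complete, $1/2\leq q\leq1$, and $0<c<q/(2q-1)$;
\item $G$ is complete bipartite, $3/4\leq q\leq1$, and $0<c<(3q-2)/(4q-3)$.
\end{enumerate}
When a denominator is zero, any $c>0$ is allowed.
\end{proposition}
\begin{proof}
Let $\eta=(2q-1)/q$ in the first case and $\eta=(4q-3)/(3q-2)$ in the second.
Then $0\leq\eta\leq1$ and $c\eta<1$. Choose $m$ so large that
$s=\ceil{\eta m}$ satisfies $c(s+1)<m$, and let $L=2m(m+1)$. Note that
$L>2c(m+1)$.

\caze{1}{Complete graphs.} Take a positive clique $Y\cup B$ with $|Y|=m$ and
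$|B|=L$, and a further vertex $w$ joined positively to $Y$. Put $\tau_w=s+1$,
$\tau=m+1$ on $Y$, and $\tau=n$ on $B$. Let $Y'$ be a uniformly random
$s$-subset of $Y$.

With probability $1-q$, use the clusters $\{w\}$ and $Y\cup B$; then all of $Y$
is good. With probability $q$, use $Y'\cup B$ and its complement; then $w$ and
all of $Y'$ are good. Each vertex of $Y$ is good with probability at least
$1-q+q\eta=q$, so $\tau$ is a $q$-quantile bound.

Suppose that $\err(\cee)\leq c\tau$. For $y\in Y$ we have $|N_y\sd N_w|=L$, so
$y$ and $w$ are apart by Observation~\ref{obs}. Then $w$ has at least
$m>c\tau_w$ errors, a contradiction.

\caze{2}{Complete bipartite graphs.} Let $V_1=\{u\}\cup A\cup Y$ and
$V_2=\{w\}\cup B\cup X$, where $|X|=|Y|=m$ and $|A|=|B|=L$. Make all edges
between consecutive terms of the sequence
\[ \{u\},\ X,\ A,\ \{w\},\ Y,\ B \]
positive. Put $\tau_u=1$, $\tau_w=s+1$, $\tau=m+1$ on $X\cup Y$, and $\tau=n$ on
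$A\cup B$. With $Y'$ as before, split the vertices into a set $S$ and its
complement according to the following table.
\begin{center}
\begin{tabular}{ccc}
probability & $S$ & vertices that may fail to be good\\ \hline
$1-q$ & $\{u\}$ & $u$\\
$1-q$ & $\{u\}\cup X$ & $X$\\
$1-q$ & $\{u\}\cup X\cup A$ & $w$\\
$3q-2$ & $Y'\cup B$ & $Y\setminus Y'$
\end{tabular}
\end{center}
Since $(3q-2)(1-\eta)=1-q$, the vector $\tau$ is a $q$-quantile bound.

Suppose that $\err(\cee)\leq c\tau$. As $c<m$, the vertex $u$ is together with
some $x\in X$. We have $|N_x\cap N_w|=L$, and $|N_y\sd N_u|\geq L$ for all
$y\in Y$. By Observation~\ref{obs}, the cluster of $u$ contains $w$ and no
vertex of $Y$. Again $w$ has at least $m>c\tau_w$ errors.
\end{proof}

Both proofs also rule out $\err(\cee)_v\leq\ceil{c\tau_v}$, provided that $m$ is
chosen with $c(s+1)\leq m-1$.

\section{Quasi-Norms and the Failure of Simultaneous Approximation}\label{apx:list}
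For integers $h\geq2$ and $s,m\geq1$, define a gadget as follows. Its
\emph{central} vertices form a positive clique, divided into $h$ blocks of size
$m$. Each block is joined positively to its own positive clique of $sm$
\emph{outer} vertices. We consider two ways to cluster the gadget.
\begin{itemize}
\item \emph{Type 1:} the central clique and the outer cliques are the clusters.
Central vertices have $sm$ errors, and outer vertices have $m$.
\item \emph{Type 2:} each block forms a cluster with its outer clique. Central
vertices have $(h-1)m$ errors, and outer vertices have none.
\end{itemize}
Every clustering suffers the drawback of one of these two types.

\begin{lemma}\label{lem:gadget}
Suppose that the gadget is a component of the positive graph of $G$. In every
clustering of $G$, either at least $hm/4$ of its central vertices have at least
$hm/2$ errors, or at least $hsm/2$ of its outer vertices have at least $m/2$
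errors.
\end{lemma}
\begin{proof}
Let $Z$ be the set of central vertices with fewer than $hm/2$ errors, and assume
that $|Z|>3hm/4$. Any two central vertices $v,w$ have $|N_v\cap N_w|\geq hm$, so
$Z$ lies in one cluster by Observation~\ref{obs}. At least half of the blocks
contain at least $m/2$ vertices of $Z$. An outer vertex attached to such a block
has at least $m/2$ errors if it is outside the cluster of $Z$. If it is inside,
it has at least $3hm/4-m\geq m/2$ errors.
\end{proof}

One gadget already separates $\ell^1$ from $\ell^p$ for any fixed $p<1$. Take
$m=1$ and $s=\ceil{h^{(1+p)/2}}$, and let $z$ be any error vector. In the first
alternative of the lemma, $\sum_vz_v\geq h^2/8$, while Type~1 achieves $2hs$. In
the second, $\sum_vz_v^p\geq hs/2$, while Type~2 achieves at most $h^{1+p}$. So
every clustering loses a factor $\Omega(n^{(1-p)/4})$ in one of the two
objectives. To obtain many independent choices of this kind, we repeat the
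gadget at different scales.

\begin{theorem}\label{thm:listlb}
For every $\kappa>1$ there is $\gamma>0$ such that the following holds for every
$c\geq2$ and all sufficiently large $n$. On some labeled complete graph with $n$
vertices, any list of clusterings that contains a $c$-approximation for each
symmetric $\kappa$-quasi-norm has at least $n^{\gamma/\log c}$ members.
\end{theorem}
\begin{proof}
Fix $p\in(0,1)$ with $2^{1/p-1}\leq\kappa$; implicit constants depend only on
$p$. Choose integers $d,s,h,R$, in that order and each of size $c^{O(1)}$, so
that
\[ d^p>32c^p,\qquad s^{1-p}>24c^pd^p,\qquad h=ds,\qquad R^p\geq h. \]
In particular, $s>24c^ph^p$. For $j=1,\dots,J$, let \emph{level $j$} consist of
$(4sR^2)^j$ disjoint gadgets with block size $m_j=R^{J-j}$. The total number of
vertices is $c^{O(J)}$. We may therefore take $J=\Omega(\log n/\log c)$, and add
vertices with no positive edges until there are $n$.

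Let $w_j$ be the number of central vertices at level $j$, and put
$E_j=w_jm_j^p$. Then $w_{j+1}=4sRw_j$, so $E_{j+1}\geq4sE_j$. In any clustering,
one alternative of Lemma~\ref{lem:gadget} holds for at least half of the gadgets
at level $j$. Hence at least one of the following holds:
\begin{enumerate}
\item[(A$_j$)] at least $w_j/8$ vertices have at least $hm_j/2$ errors;
\item[(B$_j$)] at least $sw_j/4$ vertices have at least $m_j/2$ errors.
\end{enumerate}

For $\sigma\in\{1,2\}^J$, let $y^\sigma$ be the error vector obtained by using
Type~$\sigma_j$ throughout level $j$ and making the added vertices singletons.
Define
\[ F_k(z)=\sum_{i\leq k}(z^\downarrow_i)^p,\qquad
f_\sigma(z)=\max_{1\leq k\leq n}\left(\frac{F_k(z)}{F_k(y^\sigma)}\right)^{1/p}. \]
The function $f_\sigma$ is symmetric, monotone, and homogeneous, and
$f_\sigma^p$ is subadditive. So $f_\sigma$ is a symmetric
$2^{1/p-1}$-quasi-norm, and $f_\sigma(y^\sigma)=1$.

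Under either type, level $i$ contributes at most $2sE_i$ to
$\sum_v(y_v^\sigma)^p$. The levels before $j$ therefore contribute at most
$2sE_j/(4s-1)\leq E_j$ in total. At the levels after $j$, every entry of
$y^\sigma$ is at most $hm_j/R\leq m_j$. Now let $z$ be the error vector of any
clustering.

\caze{1}{$\sigma_j=1$, and $z$ satisfies \textup{(A$_j$)}.} Take $k=w_j$. Then
$F_k(z)\geq h^pE_j/16$, while
\[ F_k(y^\sigma)\leq E_j+w_j(sm_j)^p\leq2s^pE_j. \]
Thus $f_\sigma(z)^p\geq d^p/32>c^p$.

\caze{2}{$\sigma_j=2$, and $z$ satisfies \textup{(B$_j$)}.} Take $k=sw_j$. Then
$F_k(z)\geq sE_j/8$, while
\[ F_k(y^\sigma)\leq E_j+w_j(hm_j)^p+sw_j(hm_j/R)^p\leq3h^pE_j. \]
Thus $f_\sigma(z)^p\geq s/(24h^p)>c^p$.

\smallskip
So if $f_\sigma(z)\leq c$, then $z$ determines every coordinate of $\sigma$.
Each clustering is therefore a $c$-approximation for at most one of the $2^J$
objectives $f_\sigma$.
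\end{proof}

\section{Hardness of Nonconvex Objectives on Complete Graphs}\label{apx:hard}
We reduce from Vertex Cover. The first part of the next proposition shows that
Assumption~\ref{fgood} alone does not allow any approximation. An analogous
statement for the deletion model appears in~\cite{DKR}.

\begin{proposition}\label{prop:hard}
The following hold on labeled complete graphs, for every $\epsilon>0$.
\begin{enumerate}[(1)]
\item Given $r$, it is NP-hard to decide whether the optimum for
$f(y)=y^\downarrow_{r+1}$ is zero.
\item An algorithm with the guarantee of Corollary~\ref{cor:out}, for any
constants $\alpha$ and $\beta$, gives a $(\beta+\epsilon)$-approximation for
Vertex Cover.
\item For fixed $p<1$ and $\Delta$, a $c$-approximation for $\ell^p$ gives a
$(1+\epsilon)(c\Delta)^p$-approximation for Vertex Cover on graphs of maximum
degree $\Delta$.
\end{enumerate}
\end{proposition}
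\begin{proof}
Let $H$ have $e\geq1$ edges, maximum degree $\Delta$, and a minimum vertex cover
$X$ of size $\nu$. For each $v\in V(H)$, create a positive clique $Q_v$ of size
$m$. For each edge $vw$ of $H$, create a vertex $z_{vw}$ joined positively to
$Q_v\cup Q_w$.

Make each $Q_v$ a cluster, and add each $z_{vw}$ to the cluster of one endpoint,
choosing an endpoint outside $X$ if there is one. The vertices of $Q_v$ have no
errors if $v\notin X$, and at most $\Delta$ errors if $v\in X$. Each $z_{vw}$
has at most $m+\Delta$ errors. In particular, at most $m\nu+e$ vertices have an
error.

Conversely, given any clustering, let $X'$ be the set of $v$ for which every
vertex of $Q_v$ has an error. Then at least $m|X'|$ vertices have an error.
Moreover, $X'$ is a vertex cover. Indeed, for an edge $vw$, error-free vertices
of $Q_v$ and $Q_w$ would both be together with $z_{vw}$, and the negative edge
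between them would be an error.

For (1), take $m>e$ and $r=mb+e$. The optimum is zero exactly when $\nu\leq b$.

For (2), try $r=mb+e$ for every $b$. When $b=\nu$ we have $t^*=0$, so the
algorithm yields $|X'|\leq\beta(\nu+e/m)$. Take $m\geq\beta e/\epsilon$.

For (3), note that $e\leq\Delta\nu$. As $p<1$, for a sufficiently large constant
$m$ the $p$th power of the optimum is at most
\[ m\nu\Delta^p+\Delta\nu(m+\Delta)^p\leq(1+\epsilon)m\nu\Delta^p. \]
The $p$th power of the cost of the returned clustering is at least $m|X'|$, and
the claim follows.
\end{proof}

Under the Unique Games Conjecture, Vertex Cover is NP-hard to approximate within
any constant below $2$~\cite{KR}; an unconditional proof is announced
in~\cite{OAI}. By part~(2), this hardness rules out any $\beta<2$ in
Corollary~\ref{cor:out}. Under the same conjecture, for each $\epsilon>0$ there
is a $\Delta$ such that the ratio $2-\epsilon$ is NP-hard, with randomized
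reductions, on graphs of maximum degree $\Delta$~\cite{AKS}. By part~(3), the
ratio $\Delta^{-1}\big(\frac{2-\epsilon}{1+\epsilon}\big)^{1/p}$ is then hard
for $\ell^p$. Assuming the conjecture and
$\mathrm{NP}\not\subseteq\mathrm{BPP}$, it follows from this and
Corollary~\ref{cor:lp} that the best polynomial-time ratio for $\ell^p$ on
complete graphs is $(2\pm o(1))^{1/p}$ as $p\to0$.

\end{document}
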